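# Limits of Exponential-Time Data Source Selection for Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the approximation guarantees for data source selection in Bayesian learning can be improved when the running time may be exponential in the number $m$ of states. The known hardness of the problem comes from set cover, which is solvable exactly in time $2^m$, up to polynomial factors. First, we show that under the Exponential Time Hypothesis, data source selection has no constant-factor approximation even in time $m^{o(m)}$. More precisely, if the prior is uniform and the belief in the true state must reach $q/m$, then the best ratio attainable in time $2^{O(m)}$ is $(1+o(1))\ln\ln q$. Next, we show that general priors raise this ratio to $(\ln m)^{\Theta(1)}$. Finally, we give algorithms that match the lower bounds along the tradeoff between time and accuracy. Accepting a ratio $r$ divides the exponent of the running time by roughly $e^r$ under a uniform prior, but only by a power of $r$ under a general prior.

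## 1 Introduction

A Bayesian learner can tell two states of the world apart only if one of its data sources behaves differently under them. When sources are costly, one wants the cheapest collection that drives the belief in the true state to a prescribed level. Ye, Mitra and Sundaram [1] introduced this task as the Bayesian Learning Data Source Selection (BLDS) problem. They proved it NP-hard by a reduction from set cover and gave greedy approximation algorithms. For $m$ equally likely states and a common error bound $R/m$, their standard greedy algorithm has ratio
$$1+2\ln m+\ln(m-R).\tag{1}$$

The number of states may be far smaller than the number of candidate sources, so it is natural to allow time exponential in $m$. The reduction in [1] does not obstruct such algorithms, because it uses one state per element and set cover on $m$ elements has a dynamic program with $2^m$ entries. In this paper, we determine how much of the logarithmic loss can be removed in this way. The answer depends on both the error bound and the prior.

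### 1.1 Related Work

Combining the reduction of [1] with [9] shows that a ratio of $(1-\epsilon)\ln m$ is NP-hard for BLDS. Later work on source selection treats misclassification penalties [2] and robustness [3].

With zero error bounds, BLDS is the test set problem with multi-valued tests. For binary tests, an entropy-based greedy algorithm has ratio $1+\ln m$, which is essentially optimal in polynomial time [4]. An exact algorithm with running time $2^{O(m\log m)}$ appears in [5]. For set cover, stopping the greedy algorithm early and finishing exactly gives ratio $r$ in time $2^{O(m/e^r)}$ [6]. Our algorithms combine the ideas of [4, 5, 6]. We know of no earlier inapproximability result for BLDS or test set that applies to running time $2^{O(m)}$.

Our reductions use several known tools:

- Lemma 2 is a quantitative variant of the vector-valued Hadamard verifier of Guruswami, Lin, Ren, Sun and Wu [10].
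- Lemmas 3 and 4 follow the set cover reductions of Feige [7] and Moshkovitz [8].
- Section 3.3 compares partial assignments through a code, as in [11], and uses additive secret sharing [12]. Hashing to a small alphabet so that a secret survives several messages from each party is an idea from [13].

The new step is a way to make one state do the work of $\Omega(\log m)$ set cover elements, for any fixed approximation gap.

### 1.2 Contributions

Write $q=m-R$. First, we prove that under a uniform prior, ratio $r$ requires time $\exp(\Omega(e^{-(1+\epsilon)r}m\ln q))$ (Theorem 6). Next, we prove that under a general prior it requires time $\exp(m\ln m/r^{O(1)})$ (Theorem 8). Both bounds assume the Exponential Time Hypothesis, hold for unit costs, and apply until the exponent falls to order $m$. We then give algorithms with exponents $O(m+e^{-r}m\ln q)$ and $O(m+m\ln m/r)$, respectively (Theorems 10 and 11). Finally, we derive the approximation thresholds for time $2^{O(m)}$ (Corollary 12).

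### 1.3 Notation and Terminology

We write $[n]=\{1,\dots,n\}$ and $\ln^+x=\max\{0,\ln x\}$. The encoding length of an instance $\mathcal B$ is $|\mathcal B|$, and $O^*(\cdot)$ hides factors polynomial in $|\mathcal B|$. An algorithm has *ratio* $r(m)$ if, for all large $m$, it returns a feasible solution of cost at most $r(m)$ times the optimum. A function of $m$ is *regular* if it is integer-valued, nondecreasing and computable in time polynomial in $m$. In Section 4, arithmetic with logarithms is counted at unit cost.

## 2 The BLDS Problem and the Complexity Assumption

We recall the model of [1]. There is a set $\Theta$ of $m$ states with a positive prior $\mu_0$. Source $i\in[n]$ has a cost $h_i>0$, a finite signal space $S_i$, and positive likelihoods $\ell_i(\cdot|\theta)$. Given the state, signals are independent across sources and i.i.d. over time. For $\mathcal I\subseteq[n]$, let
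$$F_\theta(\mathcal I)=\{\theta'\in\Theta:\ \ell_i(\cdot|\theta')=\ell_i(\cdot|\theta)\text{ for all }i\in\mathcal I\}.$$
These sets partition $\Theta$, and we call them the *cells* of $\mathcal I$. If $\theta$ is the true state, the Bayesian belief in $\theta$ converges almost surely to $\mu_0(\theta)/\mu_0(F_\theta(\mathcal I))$ [1, Lemma 1].

**Problem 1 (BLDS).** Given the data above and error bounds $R_\theta\in[0,1]$, minimize $h(\mathcal I)=\sum_{i\in\mathcal I}h_i$ subject to
$$1-\frac{\mu_0(\theta)}{\mu_0(F_\theta(\mathcal I))}\le R_\theta\qquad\text{for all }\theta\in\Theta.\tag{2}$$

Algorithms need only handle instances in which $[n]$ is feasible. This condition can be checked in polynomial time.

For an integer $2\le q\le m$, an instance is *$q$-uniform* if $\mu_0(\theta)=1/m$ and $R_\theta=1-q/m$ for all $\theta$. These are the instances to which (1) applies. For them, (2) says that every cell has at most $m/q$ states.

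We specify a source by a function $\mathrm{sig}_i$ on $\Theta$, called its *signature*. Let $S_i$ be the range of this function, and put
$$\ell_i(y|\theta)=\frac{1+\mathbf 1[y=\mathrm{sig}_i(\theta)]}{|S_i|+1}.$$
Two states then share a cell exactly when every selected signature takes the same value on both.

A *formula of size $N$* is a 3-CNF formula with at most $N$ variables and at most $N$ clauses. By the sparsification lemma [14], the Exponential Time Hypothesis can be stated as follows.

**Assumption 1 (ETH).** There is a constant $\gamma_0>0$ such that satisfiability of formulas of size $N$ cannot be decided in time $O(2^{\gamma_0N})$.

## 3 Lower Bounds for the BLDS Problem

In both reductions, a state is a string divided into $T$ slots. In each slot, a source reports code symbols and discloses a part of the slot that these symbols select. The symbols vary from state to state, so $mT$ code positions are available. Consistent sources disclose everything that is required, while inconsistent sources leave many bits hidden.

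The difficulty is that the symbols themselves help to distinguish states. We therefore take them from an alphabet so small that they cannot make up for the hidden bits.

### 3.1 A Code with a Small Alphabet

Fix an integer $s\ge4$ and let $\Sigma=[8s^2]$. Consider a finite set $U$, a map $\mathrm{Enc}:\{0,1\}^W\to\Sigma^{U\times[T]}$, and a set $M\subseteq\{0,1\}^W$ of at most $s$ messages. The *pattern* of $u\in U$ is the array
$$\big(\mathrm{Enc}(\beta)_{u,\tau}\big)_{\beta\in M,\ \tau\in[T]}.$$
Slot $\tau$ of a pattern is *clean* if its $|M|$ symbols are distinct. A pattern with at least $T/2$ clean slots is *typical*, as is any $u$ with that pattern. Since $8s^2\le2^{2s-1}$, the number of possible patterns is at most
$$|\Sigma|^{sT}\le 2^{(2s^2-s)T}.\tag{3}$$

**Lemma 1.** *Suppose $W\ge1$ and $|U|T\ge4s^2W$. In time polynomial in $2^W|U|T$, one can construct $\mathrm{Enc}$ so that, for every set $M$ of at most $s$ messages, at least half of the elements of $U$ are typical.*

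*Proof.* Let $D=|U|T$. We build the codewords one after another, one symbol at a time. While building a codeword, consider $\sum_\beta2^{a_\beta}$, where $\beta$ ranges over the earlier messages and $a_\beta$ counts the agreements with $\mathrm{Enc}(\beta)$ so far. This sum starts below $2^W$. A uniformly random next symbol multiplies it by $1+1/|\Sigma|$ in expectation, and we choose a symbol that minimizes it. Hence any two codewords agree in at most
$$W+D\log_2(1+1/|\Sigma|)\le W+\frac{2D}{|\Sigma|}\le\frac{D}{2s^2}$$
positions.

There are fewer than $s^2/2$ pairs in $M$, so at most $D/4$ positions $(u,\tau)$ are not clean. Each atypical $u$ accounts for more than $T/2$ of them. ∎

### 3.2 Uniform Priors

A *projection game* consists of a bipartite multigraph, a left label set $A$, a right label set $\{0,1\}^W$, and a map $\pi_e:A\to\{0,1\}^W$ for each edge $e$. We write $X$ for the left vertex set, $E$ for the edge set, and $x(e)$ for the left end of $e$. All left vertices have the same degree. A labeling satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The *value* of the game is the largest fraction of edges satisfied by one labeling.

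We need a game whose number of edges is independent of the size of the formula. The following lemma is proved in the Appendix.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $\eta\in(0,1)$ and $\delta\in(0,1/2)$, and let $\varphi$ be a formula of size $N\ge C_0\eta^{-1}\ln(1/\delta)$. One can construct a projection game with*
$$W\le\eta N,\qquad |A|=2^{4W},\qquad \ln|E|\le C_0\eta^{-5}\ln^6(1/\delta),$$
*whose value is $1$ if $\varphi$ is satisfiable and at most $\delta$ otherwise. The construction takes time polynomial in $N$, $|E|$ and $2^W$.*

A *$t$-star* is a tuple $(e_1,\dots,e_t)$ of edges, not necessarily distinct, with a common right end.

**Lemma 3.** *Let $r\ge1$, $t\ge2$ and $s=(r+1)t$. Suppose a projection game has value at most $s^{-5}$, and lists $\Lambda_x\subseteq A$ satisfy $\sum_{x\in X}|\Lambda_x|\le r|X|$. Then, for some $t$-star, the sets $\pi_{e_j}(\Lambda_{x(e_j)})$, $j\in[t]$, are pairwise disjoint and have at most $s$ elements in total.*

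*Proof.* Choose $e_1$ uniformly. Choose $e_2,\dots,e_t$ independently and uniformly among the edges at its right end. Each $x(e_j)$ is uniform on $X$. By Markov's inequality, the event $\mathcal E$ that $\sum_j|\Lambda_{x(e_j)}|\le s$ has probability at least $1/(r+1)$.

Now label each left vertex by a random element of its list. For each right vertex, choose a random incident edge $e'$ and a fresh random element of $\Lambda_{x(e')}$, and use its projection as the label. Use arbitrary labels when a list is empty.

For a uniform edge $e$ and the edge $e'$ chosen at its right end, $(e,e')$ is distributed as $(e_j,e_{j'})$ for any $j\ne j'$. If both lists have size at most $s$ and their projections intersect, then $e$ is satisfied with probability at least $s^{-2}$. Thus the probability that $\mathcal E$ holds and the $j$th and $j'$th sets intersect is at most $s^{-3}$. Summing over pairs gives at most $t^2s^{-3}<1/(r+1)$, so a suitable star exists. ∎

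The next lemma specifies which bits a symbol discloses.

**Lemma 4.** *Let $2\le t\le s$, $s\ge4$, $p=(1-1/t)^s$ and $b=\lceil14s^2/p\rceil$. In time $2^{O(s^2)}$, one can construct maps $\chi_\sigma:[b]\to[t]$, $\sigma\in\Sigma$, with the following property. For any $k\le s$ distinct symbols $\sigma_1,\dots,\sigma_k$ and any $j_1,\dots,j_k\in[t]$, the union $\bigcup_l\chi_{\sigma_l}^{-1}(j_l)$ misses at least $4s^2$ elements of $[b]$.*

*Proof.* It suffices to treat $k=s$. There are at most $(|\Sigma|t)^s\le2^{3s^2}$ choices of symbols and indices. For independent uniformly random maps, the number $Y$ of elements missed by a given choice is binomial with parameters $b$ and $p$. Therefore
$$\mathbb E\,2^{-Y}=(1-p/2)^b\le2^{-7s^2}.$$
The sum of $2^{-Y}$ over all choices has expectation at most $2^{-4s^2}$. The method of conditional expectations finds maps for which the sum is at most this value, and then every $Y$ is at least $4s^2$. ∎

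We can now give the reduction.

**Lemma 5.** *For all $\epsilon,\eta\in(0,1)$ there is $C\ge1$ with the following property. Let $\varphi$ be a formula of size $N$, and let the integers $r\ge1$ and $2\le q\le m\le N$ satisfy*
$$e^{-(1+\epsilon)r}\,m\ln q\ge CN.\tag{4}$$
*One can construct an integer $K$ and a $q$-uniform instance with $m$ states and unit costs such that:*

*(a) if $\varphi$ is satisfiable, some set of $K$ sources is feasible;*

*(b) otherwise, no set of at most $rK$ sources is feasible.*

*The construction takes time $2^{O(\eta N)}\mathrm{poly}(N)$, with an absolute constant in the exponent.*

*Proof.* We first choose the parameters. Put $t=\lceil2/\epsilon\rceil+1$ and $s=(r+1)t$. By (4), $N\ge\ln q\ge Ce^r$. Hence, for large $C$, Lemma 2 applies with $\delta=s^{-5}$. Let $Z$ be the number of $t$-stars in the resulting game, and take $p$, $b$ and $\chi_\sigma$ from Lemma 4. For fixed $\epsilon$ and $\eta$,
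$$|E|\le Z\le|E|^t=e^{O(\ln^6s)},\qquad 1/p\le e^{s/(t-1)}\le e^{(1+\epsilon/2)(r+1)}.$$
We may therefore choose $C$ so that $64s^2Zb\le Ce^{(1+\epsilon)r}$ for all $r\ge1$. Then (4) gives
$$\ln q\ge64s^2Zb\,N/m.\tag{5}$$
Define
$$T=\Big\lfloor\frac{\log_2q}{2b}\Big\rfloor,\qquad G=\Big\lfloor\frac{q}{Z2^{bT}}\Big\rfloor,\qquad L=\Big\lfloor\frac mq\Big\rfloor,\qquad U=(\{0,1\}^b)^T\times[G]\times[L].$$
By (5), $T\ge16s^2ZN/m$ and $Z\le\ln q\le\sqrt q$. Since also $2^{bT}\le\sqrt q$, we have $G\ge1$. It follows that $m/(4Z)\le|U|\le m/Z$, and so $|U|T\ge4s^2N\ge4s^2W$. Let $\mathrm{Enc}$ be the code from Lemma 1.

Next, we construct the instance. There is a state $(\omega,u)$ for each $t$-star $\omega$ and each $u\in U$. We add $m-Z|U|$ padding states, each of which receives its own private signature value from every source.

There is a source for each pair $(x,\alpha)\in X\times A$. For $\omega=(e_1,\dots,e_t)$ and $u=(z_1,\dots,z_T,v,l)$, its signature at $(\omega,u)$ lists:

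- the star $\omega$ and the index $v$;
- for every $j$ with $x(e_j)=x$ and every $\tau\in[T]$, the symbol $\sigma=\mathrm{Enc}(\pi_{e_j}(\alpha))_{u,\tau}$ and the restriction of $z_\tau$ to $\chi_\sigma^{-1}(j)$.

Set $K=|X|$. There are at most $N2^{4\eta N}$ sources. Moreover, $r\le\ln\ln N$, so Lemma 4 takes time polynomial in $N$. This gives the stated running time.

To prove (a), take a labeling that satisfies every edge, and select the source $(x,\alpha_x)$ for each left vertex $x$ with label $\alpha_x$. Fix a state $(\omega,u)$ and a slot $\tau$. All $t$ edges of $\omega$ project to the same right label, so they produce the same symbol $\sigma$. The signatures report $\sigma$, and the sets $\chi_\sigma^{-1}(j)$, $j\in[t]$, partition $[b]$. Hence the signatures determine $z_\tau$. They thus determine the whole state except for $l$, and every cell has at most $L\le m/q$ states.

To prove (b), let $|\mathcal I|\le rK$ and put $\Lambda_x=\{\alpha:(x,\alpha)\in\mathcal I\}$. Let $\omega$ be the star given by Lemma 3, and let $M$ be the union of its projected lists. Then $|M|\le s$, and each $\beta\in M$ belongs to the projected list of exactly one index $j(\beta)\in[t]$. The selected signatures at $(\omega,u)$ are determined by $v$, the pattern of $u$, and the bits of each $z_\tau$ in
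$$\bigcup_{\beta\in M}\chi^{-1}_{\mathrm{Enc}(\beta)_{u,\tau}}\big(j(\beta)\big).$$
This set of positions depends only on the pattern. By Lemma 4, it misses at least $4s^2$ positions in each clean slot. A typical pattern therefore leaves at least $2s^2T$ of the $bT$ bits undisclosed. By (3), the states $(\omega,u)$ with $u$ typical occupy at most
$$G\cdot2^{(2s^2-s)T}\cdot2^{bT-2s^2T}=G\,2^{bT-sT}$$
cells. By Lemma 1, there are at least $|U|/2=GL\,2^{bT-1}$ such states. Some cell thus contains at least $2^{sT-1}L\ge2L>m/q$ states, so $\mathcal I$ is infeasible. ∎

**Theorem 6.** *Assume ETH. For all $\epsilon\in(0,1)$ and $a\ge1$ there is $c>0$ with the following property. Let $r(m)\ge1$ and $q(m)$ be regular, with $2\le q(m)\le m$ and $q(m+1)\le2q(m)$. Put*
$$g(m)=e^{-(1+\epsilon)r(m)}\,m\ln q(m),$$
*and suppose $c\,g(m)\ge m$ for all large $m$. Then no algorithm with running time $O(e^{c\,g(m)}|\mathcal B|^a)$ has ratio $r(m)$ on the $q(m)$-uniform instances with unit costs.*

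*Proof.* Let $\eta>0$ be small, take $C$ from Lemma 5, and put $c=\eta/(4C)$. Suppose such an algorithm exists.

Given a formula of large size $N$, choose the least $m\ge2$ with $g(m)\ge CN$. Since $g(N)\ge N/c\ge CN$, we have $m\le N$. Also $m\to\infty$ as $N\to\infty$. The assumptions on $q$ and $r$ give $g(m)\le4g(m-1)<4CN$.

Apply Lemma 5, and reject if the set of all sources is infeasible. Otherwise run the algorithm, and accept exactly when it selects at most $rK$ sources. This decides satisfiability. Since $e^{c\,g(m)}\le e^{\eta N}$, the total time is $2^{O(a\eta N)}\mathrm{poly}(N)$. For $\eta$ small enough in terms of $a$ and $\gamma_0$, this contradicts ETH. ∎

### 3.3 General Priors

In the preceding reduction, the fraction of bits that remain hidden decays like $e^{-r}$. With a nonuniform prior, we can require the sources to determine a chosen function of the state while leaving the rest of the state unconstrained. Secret sharing then makes the decay polynomial in $r$.

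Give each state a *color* $\mathrm{col}(\theta)\in\{0,\dots,m-1\}$, and set
$$\mu_0(\theta)\propto(m+1)^{\mathrm{col}(\theta)},\qquad R_\theta=1-1/m.\tag{6}$$
These numbers have $O(m\log m)$ bits. Constraint (2) becomes $\mu_0(F_\theta(\mathcal I))\le m\mu_0(\theta)$. It holds throughout a cell with one color. In any other cell, it fails at a state of smallest color. Thus $\mathcal I$ is feasible exactly when all its cells are monochromatic.

**Lemma 7.** *For every integer $k\ge2$ there is a positive integer $C_k$ with the following property. Let $\varphi$ be a formula of size $N$, and let the integers $r\ge2$ and $m\le N$ satisfy $m\ln m\ge r^{C_k}N$. In time $2^{O(N/k)}\mathrm{poly}(N)$, one can construct an instance of the form (6), with $m$ states and unit costs, such that:*

*(a) if $\varphi$ is satisfiable, some set of $k$ sources is feasible;*

*(b) otherwise, no set of at most $rk$ sources is feasible.*

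*Proof.* Split the clauses into $k$ groups of at most $\lceil N/k\rceil$ clauses. Let $V_j$ be the set of variables of group $j$, and let $W=3\lceil N/k\rceil\le3N$. There is a source $(j,\alpha)$ for each assignment $\alpha$ to $V_j$ that satisfies group $j$. Its *message* $\alpha^{j'}\in\{0,1\}^W$ to a group $j'\ne j$ is the restriction of $\alpha$ to $V_j\cap V_{j'}$, listed in a fixed order of the variables and padded with zeros.

Put $s=rk^2$ and $b=4s^2$. A *configuration* $\kappa$ assigns a symbol of $\Sigma$ to each unordered pair of groups. There are $Q=|\Sigma|^{\binom k2}$ configurations. Consider arrays $z$ with entries $z(\kappa,j)\in\mathbb F_2^b$, with one row for each configuration and one column for each group. Let $\mathcal Z$ be the set of arrays in which all rows have the same sum. We call this common sum the *secret* of $z$.

For fixed $k$, the quantity $48s^2bkQ$ is a polynomial in $r$. Choose $C_k$ so that it is at most $r^{C_k}$ for all $r\ge2$. Define
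$$T=\Big\lfloor\frac{\log_2m}{bkQ}\Big\rfloor,\qquad L=\Big\lfloor\frac m{|\mathcal Z|^T}\Big\rfloor,\qquad U=\mathcal Z^T\times[L].$$
Then $T\ge24s^2N/m$ and $|\mathcal Z|^T\le2^{bkQT}\le m$. Hence $m/2\le|U|\le m$ and $|U|T\ge12s^2N\ge4s^2W$. Let $\mathrm{Enc}$ be the code from Lemma 1.

The states are the elements of $U$, together with $m-|U|$ padding states of color $0$ that every source isolates. The color of $u=(z_1,\dots,z_T,l)$ is the concatenation of its $T$ secrets, read as an integer below $2^{bT}\le m$. For each slot $\tau$, the signature of $(j,\alpha)$ at $u$ lists:

- the symbols $\sigma_{j'}=\mathrm{Enc}(\alpha^{j'})_{u,\tau}$ for $j'\ne j$;
- the entry $z_\tau(\kappa,j)$ for every $\kappa$ such that $\kappa(\{j,j'\})=\sigma_{j'}$ for all $j'\ne j$.

To prove (a), select the $k$ restrictions of a satisfying assignment. In each slot, the reported symbols form one configuration, and all $k$ entries of its row are disclosed. The signatures therefore determine every secret, and hence the color.

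To prove (b), suppose that $\varphi$ is unsatisfiable and that $\mathcal I$ is feasible with $|\mathcal I|\le rk$. Let $M$ be the set of messages of the sources in $\mathcal I$, so that $|M|\le s$. The pattern of a state determines all reported symbols, and hence which entries are disclosed.

In a clean slot, every row has an undisclosed entry. Indeed, suppose row $\kappa$ is disclosed by sources $(1,\alpha_1),\dots,(k,\alpha_k)$. For each pair $j\ne j'$, the messages $\alpha_j^{j'}$ and $\alpha_{j'}^j$ both have the symbol $\kappa(\{j,j'\})$ in this slot. Since the slot is clean, they are equal. The assignments $\alpha_j$ then combine into a satisfying assignment, which is impossible.

Fix a typical pattern, and let $J$ be its set of clean slots. For each $\tau\in J$, mark one undisclosed entry in every row. Let $\Delta\in(\mathbb F_2^b)^J$ act on $U$ by adding $\Delta_\tau$ to all marked entries of $z_\tau$. This keeps $z_\tau$ in $\mathcal Z$ and shifts its secret by $\Delta_\tau$. Each orbit thus consists of $2^{b|J|}\ge2^{2s^2T}$ states with distinct colors.

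Two states in one orbit that both have the fixed pattern would have identical selected signatures. By feasibility, each orbit contains at most one state with that pattern. So at most $2^{-2s^2T}|U|$ states have it. Summing over typical patterns and using (3), at most $2^{-sT}|U|<|U|/2$ states are typical. This contradicts Lemma 1. ∎

**Theorem 8.** *Assume ETH. For every $a\ge1$ there is a positive integer $C$ with the following property. Let $r(m)\ge2$ be regular, with $r(m)^C\le\ln m$ for all large $m$. Then no algorithm with running time $O(m^{m/r(m)^C}|\mathcal B|^a)$ has ratio $r(m)$ for BLDS, even with unit costs and a common error bound.*

*Proof.* Let $k$ be large, and put $C=C_k+k$ and $g(m)=m\ln m/r(m)^{C_k}$. Given a formula of large size $N$, choose the least $m$ with $g(m)\ge N$. As in Theorem 6, we have $m\le N$ and $g(m)\le4N$. Lemma 7 and the supposed algorithm then decide satisfiability. Since
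$$m^{m/r^C}=e^{g(m)/r^k}\le e^{4N/2^k},$$
the total time is $2^{O(aN/k)}\mathrm{poly}(N)$. For large $k$, this contradicts ETH. ∎

## 4 Greedy Algorithms with Exact Completion

We now match the lower bounds. Both algorithms select sources greedily until few refinements of the current cells remain relevant, and then search those refinements. Progress is measured by the nonincreasing set function
$$\Psi_L(\mathcal I)=\sum_{\theta\in\Theta}\ln^+\frac{|F_\theta(\mathcal I)|}{L}.$$
Once $L$ is fixed, we write $\Delta_i(\mathcal I)=\Psi_L(\mathcal I)-\Psi_L(\mathcal I\cup\{i\})$. Let $\mathcal I^*$ be an optimal solution, and let $h^*=h(\mathcal I^*)$.

### 4.1 Uniform Priors

Consider a $q$-uniform instance, and let $L=m/q$. Call a cell *large* if it has more than $L$ states. The following inequality takes the place of submodularity.

**Lemma 9.** *For every feasible $\mathcal J$ and every $\mathcal I\subseteq[n]$,*
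$$\sum_{i\in\mathcal J}\Delta_i(\mathcal I)\ge\Psi_L(\mathcal I)-m.$$

*Proof.* Fix a large cell $F$ of $\mathcal I$, and put $d=\ln(|F|/L)$. For $\theta\in F$, let
$$p_i(\theta)=\frac{|F_\theta(\mathcal I\cup\{i\})|}{|F|},\qquad Y(\theta)=-\sum_{i\in\mathcal J}\ln p_i(\theta).$$
The contribution of $\theta$ to the left side of the inequality is
$$\sum_{i\in\mathcal J}\min\{d,-\ln p_i(\theta)\}\ge\min\{d,Y(\theta)\}\ge d-e^{d-Y(\theta)}.$$

Each source in $\mathcal J$ splits $F$ into parts. Over all ways of choosing one part per source, the products of the relative sizes of the chosen parts sum to $1$. Since $\mathcal J$ is feasible, the chosen parts have at most $L$ states in common. Hence $\sum_{\theta\in F}e^{-Y(\theta)}\le L$.

The cell $F$ therefore contributes at least $|F|d-e^dL=|F|d-|F|$. Summing over the large cells proves the lemma. ∎

**Algorithm 1.** *Input:* a $q$-uniform instance and $r\ge0$.

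1. For each $\bar h\in\{h_1,\dots,h_n\}$ such that $\mathcal J=\{i:h_i\le\bar h\}$ is feasible, carry out steps 2 and 3, starting from $\mathcal I=\emptyset$.
2. While $\Psi_L(\mathcal I)>m+e^{-r}m\ln q$, add a source $i\in\mathcal J$ that maximizes $\Delta_i(\mathcal I)/h_i$.
3. Add a cheapest set of sources that makes $\mathcal I$ feasible.
4. Return the cheapest solution found.

**Theorem 10.** *On $q$-uniform instances with arbitrary costs, Algorithm 1 has ratio $r+2$ and can be implemented in time $O^*\big((2e)^m q^{e^{-r}m}\big)$.*

*Proof.* By Lemma 9, each iteration of step 2 has positive gain. Thus the loop runs at most $n$ times.

Consider the run with $\bar h=\max_{i\in\mathcal I^*}h_i$, and write $D=\Psi_L(\mathcal I)-m$. Lemma 9, applied to $\mathcal I^*$, shows that the chosen source satisfies $\Delta_i(\mathcal I)\ge h_iD/h^*$. Adding it reduces $D$ to at most $De^{-h_i/h^*}$. Initially $D\le m\ln q$, and before the last iteration $D>e^{-r}m\ln q$. The sources added before the last iteration therefore cost at most $rh^*$. The last source costs at most $\bar h\le h^*$, and step 3 costs at most $h^*$.

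Step 3 is a shortest path computation. A node is the family of large cells of a superset of $\mathcal I$. Source $i$ gives an arc of length $h_i$, which splits these cells and discards the parts that are no longer large. The target is the empty family.

A large cell $F$ of $\mathcal I$ contains fewer than $|F|/L$ disjoint large sets. Hence the number of nodes is at most
$$\prod_{F\text{ large}}\Big(1+\frac{|F|}L\Big)^{|F|}\le2^me^{\Psi_L(\mathcal I)}\le(2e)^mq^{e^{-r}m}.$$
Dijkstra's algorithm on the reachable nodes gives the stated running time. ∎

### 4.2 General Priors

Under a general prior, an optimal solution need not make the cells small. We instead make sure that it cannot split the current cells much further.

**Theorem 11.** *For every $r\ge1$, BLDS has an algorithm with ratio $r+1$ and running time $O^*(2^m m^{2m/r})$.*

*Proof.* We may assume that $\emptyset$ is infeasible. Take $L=1$ and $\Gamma=(2/r)m\ln m$. We try all values $B=2^j\min_ih_i\le2h([n])$, $j\ge0$, and keep the cheapest solution found. One of these values satisfies $h^*\le B<2h^*$, and we bound the cost for that value.

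Starting from $\emptyset$, add sources to $\mathcal I$ as long as some source has $\Delta_i(\mathcal I)>\Gamma h_i/B$. Since $0\le\Psi_1\le m\ln m$, these sources cost at most $Bm\ln m/\Gamma\le rh^*$.

Draw a state uniformly at random. The difference $\Psi_1(\mathcal I)-\Psi_1(\mathcal I\cup\mathcal J)$ is $m$ times the conditional entropy of its cell under $\mathcal J$, given its cell under $\mathcal I$. By subadditivity of entropy, every $\mathcal J\subseteq\mathcal I^*$ satisfies
$$\Psi_1(\mathcal I)-\Psi_1(\mathcal I\cup\mathcal J)\le\sum_{i\in\mathcal J}\Delta_i(\mathcal I)\le\Gamma.$$
Now run a shortest path computation over the refinements of the cells of $\mathcal I$ that decrease $\Psi_1$ by at most $\Gamma$. Arcs again correspond to sources, and the targets are the partitions satisfying (2). The sources of $\mathcal I^*$ form a path to a target, so the completion costs at most $h^*$.

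It remains to count the nodes, for any $B$. There are at most $2^m$ ways to prescribe an ordered list of part sizes for every cell. A cell of size $f$ can be split into parts of sizes $f_1,f_2,\dots$ in at most
$$\binom f{f_1,f_2,\dots}\le\exp\Big(\sum_jf_j\ln\frac f{f_j}\Big)$$
ways. Summed over the cells, these exponents equal the decrease in $\Psi_1$. Hence there are at most $2^me^\Gamma=2^mm^{2m/r}$ nodes. ∎

### 4.3 Interpretation of the Bounds

**Corollary 12.** *Assume ETH. Let $q(m)\to\infty$ be regular, with $2\le q(m)\le m$ and $q(m+1)\le2q(m)$.*

*(a) The $q$-uniform instances can be solved exactly in time $O^*((q+1)^m)$. No constant ratio is attainable on them in time $O^*(q^{o(m)})$.*

*(b) On these instances, ratio $\ln\ln q+2$ is attainable in time $O^*(2^{O(m)})$. Ratio $(1-\epsilon)\ln\ln q$ is not, for any fixed $\epsilon\in(0,1)$.*

*(c) For general priors, ratio $1+\ln m$ is attainable in time $O^*(2^{O(m)})$. Ratio $(\ln m)^{o(1)}$ is not.*

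*Proof.* For (a), run step 3 of Algorithm 1 from $\mathcal I=\emptyset$, and apply Theorem 6 with constant $r$.

For (b), the upper bound is Theorem 10 with $r=\ln\ln q$. For the lower bound, choose a rational $\zeta$ with $(1-\epsilon)\ln2<\zeta<(\ln2)/(1+\epsilon)$, and let $r=\lceil\zeta(1+\lfloor\log_2\log_2q\rfloor)\rceil$. This function is regular and is at least $(1-\epsilon)\ln\ln q$. It gives $g(m)/m\to\infty$ in Theorem 6.

For (c), apply Theorem 11 with $r=\ln m$, and Theorem 8 with $r=\max\{2,\lfloor(\log_2m)^{1/(2C)}\rfloor\}$. ∎

The guarantee (1) improves as the error bound grows, and [1] reports the same trend in experiments. Corollary 12(b) shows that in single-exponential time this dependence belongs to the problem itself. The term $2\ln m$ can be removed, and the term $\ln(m-R)$ can be reduced to $\ln\ln(m-R)$, but asymptotically no further. The case $q=m$ gives the threshold $\ln\ln m$ for the test set problem with multi-valued tests.

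**Remark 13.** Our hard instances have superpolynomially many sources in $m$, and the algorithms we exclude may take any polynomial time in the input length. For Corollary 12(b), $2^{\xi m}$ sources suffice for any fixed $\xi>0$. To see this, apply Lemma 5 with $m$ a sufficiently small constant fraction of $N$, and with $\eta$ smaller still. Condition (4) holds for large $N$ because $g(m)/m\to\infty$.

## 5 Conclusion

We showed that, under ETH, the time that solves set cover exactly does not yield any constant-factor approximation for BLDS. For uniform priors, we determined the best ratio in that time, including its leading constant. For general priors, we showed that the best ratio is exponentially larger. In the latter case, the exponent of $\ln m$ in our lower bound depends on the degree of the polynomial in the running time, and its optimal value remains open. Our reductions also use large signal spaces, and we do not know whether the same thresholds hold for binary signals.

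## References

[1] L. Ye, A. Mitra and S. Sundaram. Near-optimal data source selection for Bayesian learning. arXiv:2011.10712.

[2] J. Bhargav, M. Ghasemi and S. Sundaram. Submodular information selection for hypothesis testing with misclassification penalties. arXiv:2405.10930.

[3] J. Bhargav, S. Sundaram and M. Ghasemi. Robust information selection for hypothesis testing with misclassification penalties. arXiv:2502.14738.

[4] P. Berman, B. DasGupta and M.-Y. Kao. Tight approximability results for test set problems in bioinformatics. *J. Comput. Syst. Sci.*, 2005.

[5] D. Chakraborty, F. Foucaud, D. Majumdar and P. Tale. Structural parameterization of locating-dominating set and test cover. Preprint, 2024.

[6] M. Cygan, Ł. Kowalik, M. Pilipczuk and M. Wykurz. Exponential-time approximation of hard problems. arXiv:0810.4934.

[7] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

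[8] D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing*, 2015.

[9] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.

[10] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu. Parameterized inapproximability hypothesis under ETH. arXiv:2311.16587.

[11] Karthik C. S., B. Laekhanukit and P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM*, 2019.

[12] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.

[13] B. Applebaum, A. Beimel, O. Nir and N. Peter. Better secret sharing via robust conditional disclosure of secrets. *STOC*, 2020.

[14] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[15] M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.

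[16] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM J. Comput.*, 2011.

## Appendix

### Proof of Lemma 2

We use two published results.

- **Linearity testing** ([15]; see the proof of Theorem 2.6 in [10]). Suppose $f:\mathbb F_2^D\to\mathbb F_2^w$ violates $f(y)+f(y')=f(y+y')$ for at most a fraction $\xi<1/6$ of the pairs $(y,y')$. Then $f$ differs from some linear map on at most a fraction $2\xi$ of the points.
- **Parallel repetition** ([16]; in the form of [9, Corollary 1.2]). If a projection game has value at most $1-\xi$, then its $\lambda$-fold product has value at most $(1-\xi^2/16)^\lambda$.

Choose $\lambda=O(\ln(1/\delta))$ so that the second bound is at most $\delta$ for $\xi=1/616$. Put $k=\lceil3\lambda/\eta\rceil$ and $w=\lceil2N/k\rceil$. For large $C_0$ we have $N\ge k$, so $\lambda w\le3\lambda N/k\le\eta N$.

We first write $\varphi$ as a quadratic system over $\mathbb F_2$. Regard literals as affine functions of the variables. For each clause $l_1\vee l_2\vee l_3$, introduce a variable $u$ and the equations
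$$u=(1+l_1)(1+l_2),\qquad u(1+l_3)=0.$$
Replace each linear term by its square and move the constants to the right. Pad the system to $kw$ variables and $kw$ equations, and divide both into $k$ blocks. It then reads
$$\sum_{i,j\in[k]}B_{(i,j,l)}(x_i,x_j)=d_l\qquad(l\in[k]),\tag{7}$$
where $x_i,d_l\in\mathbb F_2^w$ and each $B_\nu:\mathbb F_2^w\times\mathbb F_2^w\to\mathbb F_2^w$, $\nu\in[k]^3$, is bilinear. This system is solvable exactly when $\varphi$ is satisfiable.

Let $D=k+k^5$. Name the columns of a linear map $f:\mathbb F_2^D\to\mathbb F_2^w$ as $x_i$ and $z_{ij\nu}$, for $i,j\in[k]$ and $\nu\in[k]^3$. Given $\alpha,\beta,\rho\in\mathbb F_2^k$ and $\gamma\in\mathbb F_2^{[k]^3}$, let $p_1,\dots,p_4\in\mathbb F_2^D$ be the points at which every such map takes the values
$$\sum_i\alpha_ix_i,\qquad\sum_j\beta_jx_j,\qquad\sum_{i,j,\nu}\alpha_i\beta_j\gamma_\nu z_{ij\nu},\qquad\sum_{i,j,l}\rho_l\,z_{ij(i,j,l)},$$
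respectively.

We now define a base game. Its right vertices are the points of $\mathbb F_2^D$, with labels in $\mathbb F_2^w$. Its left vertices are the tuples $(\alpha,\beta,\gamma,\rho,y,y')$ with $y,y'\in\mathbb F_2^D$. Each left vertex has seven edges, to
$$y,\quad y',\quad y+y',\quad y+p_1,\ \dots,\ y+p_4.$$
A left label is a tuple $(v,v',v_1,v_2)\in(\mathbb F_2^w)^4$. With
$$v_3=\sum_\nu\gamma_\nu B_\nu(v_1,v_2),\qquad v_4=\sum_l\rho_ld_l,$$
its projections along the seven edges are $v,\ v',\ v+v',\ v+v_1,\dots,v+v_4$.

Suppose $(x_i)$ solves (7). Label the right vertices by the linear map $f$ with columns $x_i$ and $z_{ij\nu}=B_\nu(x_i,x_j)$. Label each left vertex by $(f(y),f(y'),f(p_1),f(p_2))$. Bilinearity gives $v_3=f(p_3)$, and (7) gives $v_4=f(p_4)$. Hence every edge is satisfied.

Conversely, suppose some labeling satisfies more than a fraction $1-1/616$ of the edges. Let $f$ denote its right labels. The fraction $\xi$ of left vertices with an unsatisfied edge is less than $7/616=1/88$. By linearity testing, $f$ differs from a linear map $\tilde f$ on at most a fraction $2\xi$ of the points.

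For a uniform left vertex, each of $y,y+p_1,\dots,y+p_4$ is uniform. So with probability at least $1-11\xi>7/8$, all seven edges are satisfied and $f=\tilde f$ at these five points. In that event $v_j=\tilde f(p_j)$ for $j=1,\dots,4$, and the columns of $\tilde f$ satisfy
$$\sum_{i,j,\nu}\alpha_i\beta_j\gamma_\nu\big(z_{ij\nu}+B_\nu(x_i,x_j)\big)=0,\qquad\sum_l\rho_l\Big(d_l+\sum_{i,j}z_{ij(i,j,l)}\Big)=0.$$
Over $\mathbb F_2$, a nonzero trilinear map is nonzero on at least $1/8$ of its inputs, and a nonzero linear map on at least half. All coefficients in the two expressions must therefore vanish, so $(x_i)$ solves (7).

Thus the base game has value at most $1-1/616$ when $\varphi$ is unsatisfiable. It has $2^{O(k^5)}$ edges. Its $\lambda$-fold product has the required values and is left-regular, with $W=\lambda w\le\eta N$, $|A|=2^{4W}$ and
$$\ln|E|=O(\lambda k^5)=O\big(\eta^{-5}\ln^6(1/\delta)\big).$$
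Listing its edges and projections takes time polynomial in $N$, $|E|$ and $2^W$. ∎
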